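\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathsf A}
\newcommand{\cT}{\mathcal T}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\Up}{\operatorname{Update}}

\begin{document}
\title{Multi-Layer Rotationally Invariant AMP Attains the Error of ML-VAMP and Needs No Free Cumulants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of the hidden variables of a multi-layer network with rotationally invariant weights. The benchmark for this task, ML-VAMP, needs a singular value decomposition of every weight matrix. The ML-RI-GAMP algorithm needs only matrix-vector products and free cumulants. Simulations have suggested that it loses little or nothing, but to our knowledge this has not been proved even for one layer. We show that, with posterior mean denoisers, the error of ML-RI-GAMP decreases to the limiting error of ML-VAMP in every layer. The result holds at any depth and noise level, for general priors, activations and spectra. It requires neither a unique fixed point nor well-conditioned weights, and it covers exact recovery, so the two algorithms have the same phase transitions. The proof rests on an exact energy identity in which the spectrum does not appear. The identity also gives convergence rates, and it shows that the free cumulants are unnecessary: the same estimates are produced by a Gram--Schmidt procedure whose only spectral input is the Frobenius norm of each matrix.
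\end{abstract}

\section{Introduction}
Let an output $\bs y=\bs x^{L+1}$ be generated by the network
\begin{equation}\label{model}
\bs g^\ell=\bs A_\ell\bs x^\ell,\qquad \bs x^{\ell+1}=q^\ell(\bs g^\ell,\bs\epsilon^{\ell+1}),\qquad \ell\in[L].
\end{equation}
The weights $\bs A_\ell\in\mathbb R^{n_{\ell+1}\times n_\ell}$ and the entrywise maps $q^\ell$ are given. The input $\bs x^1$ and the noise vectors $\bs\epsilon^{\ell+1}$ are hidden, and we wish to estimate every $\bs x^\ell$ and $\bs g^\ell$. For $L=1$ this is a generalized linear model. For $L>1$ it describes inverse problems with a generative prior \cite{bora}.

Approximate message passing (AMP) treats this problem with an error that is tracked exactly by a state evolution, first for Gaussian weights \cite{manoel}. For rotationally invariant weights there are two approaches. The first is vector (or orthogonal) AMP \cite{oamp,vamp} and its multi-layer version ML-VAMP \cite{pandit}; see \cite{zhang} for recent progress. Its fixed points are those of the replica prediction for the Bayes risk \cite{gabrie,pandit}, but it relies on a singular value decomposition (SVD). The second keeps the plain products of Gaussian AMP and corrects them with free cumulants \cite{fan}. It led to RI-GAMP \cite{vkm} and to its multi-layer version ML-RI-GAMP, due to Xu, Hou, Liang and Mondelli \cite{xu}.

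The basic question about the second approach is whether it gives up any accuracy. The experiments in \cite{xu} led its authors to suggest that it does not. Those in \cite{vkm} show agreement with VAMP except near a phase transition. The state evolution does not answer the question directly, because it is a recursion on matrices of growing size and involves cumulants of every order.

In this paper, we prove that no accuracy is lost. With the denoisers proposed in \cite{xu}, the errors of ML-RI-GAMP decrease to the limiting errors of ML-VAMP (Theorem \ref{thm:main}). We bound the total lag behind the SVD-based linear step, summed over all iterations, and obtain geometric convergence at nondegenerate fixed points (Theorem \ref{thm:rate}). Finally, we show that the same estimates can be computed without the higher moments or cumulants of the weights (Theorem \ref{thm:blind}).

The closest earlier results concern other SVD-free algorithms for a single layer: convolutional AMP \cite{camp}, memory AMP and its generalized version \cite{mamp,gmamp}, and warm-started VAMP \cite{ws}. These are designed to share the fixed points of VAMP, whereas ML-RI-GAMP contains no linear solver and no parameter tuned to that end. We borrow several ideas. The use of full-memory sufficient statistics to obtain monotonicity is due to Takeuchi \cite{lm}. Bounds showing that VAMP-type algorithms dominate other iterations appear in \cite{lm,dlm}. The expansion of rotationally invariant AMP in centered polynomials is due to Liu and Ma \cite{liuma}, for symmetric matrices. Orthogonalized iterates are used for Gaussian designs in \cite{mw}. The new ingredients are the energy identity of Lemma \ref{lem:energy}, a nonlinear analogue of the Golub--Kahan bidiagonal relations \cite{gk}, and its use to rule out stalling.

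\section{ML-RI-GAMP algorithm}\label{sec:alg}
We drop the index $\ell$ when a single layer is under discussion. Let $\delta=\lim n_{\ell+1}/n_\ell$. Let $\nu_x$ and $\nu_g$ be the symmetric laws on $\mathbb R$ under which $\lambda^2$ has the limiting eigenvalue distribution of $\bs A^T\bs A$ and of $\bs A\bs A^T$, respectively. Thus $\nu_x=\delta\nu_g$ away from the origin. With $m(z)=\sum_{k\ge1}z^k\int\lambda^{2k}\dd\nu_g$, the series $K(w)=\sum_{j\ge0}\kappa_{2(j+1)}w^j$ of rectangular free cumulants is defined by
\begin{equation}\label{cumulant}
m(z)=wK(w),\qquad w=z(1+m(z))(1+\delta m(z)).
\end{equation}

Algorithm 1 of \cite{xu} computes, for $t\ge1$,
\begin{equation}\label{amp}
\begin{aligned}
\bs x_t^\ell&=\bs A_\ell^T\bs s_t^\ell-\textstyle\sum_{i=1}^{t-1}b_{ti}^\ell\hat{\bs x}_i^\ell,&\qquad
\hat{\bs x}_t^\ell&=f_t^\ell(\bs x^\ell_{\le t},\bs r^{\ell-1}_{\le t}),\\
\bs r_t^\ell&=\bs A_\ell\hat{\bs x}_t^\ell-\textstyle\sum_{i=1}^{t}a_{ti}^\ell\bs s_i^\ell,&
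\bs s_{t+1}^\ell&=h_{t+1}^\ell(\bs r^\ell_{\le t},\bs x^{\ell+1}_{\le t}).
\end{aligned}
\end{equation}
Here $\bs r^0$ is absent, $\bs x_t^{L+1}=\bs y$, and the initialization $\bs s_1^\ell=h_1^\ell(\bs x_1^{\ell+1})$ runs from $\ell=L$ down to $1$. Capital letters denote the state evolution variables, which are constructed in Appendix \ref{app:gen}. They satisfy $X_t=\mu_tX+W_t$, where $(W_t)$ and $(G,R_1,R_2,\ldots)$ are centered Gaussian families. The Onsager coefficients are the entries of
\begin{equation}\label{onsager}
\bs a=\bs\Psi K(\bs\Phi\bs\Psi),\qquad \bs b=\delta\bs\Phi K(\bs\Psi\bs\Phi),
\end{equation}
with indices starting at $0$, and $\mu_t=b_{t0}$. For $t\ge1$, $(\Psi_{ti})_{1\le i\le t}$ are coefficients of the linear regression of $\hat X_t$ on $(W_1,\ldots,W_t)$, and $(\Phi_{ti})_{0\le i<t}$ are those of $S_t$ on $(G,R_1,\ldots,R_{t-1})$. All other entries vanish. By Stein's lemma, the mean derivatives used in \cite{xu} are such coefficients. Consistent estimates may be used in \eqref{amp}. Throughout, the denoisers are those of \cite{xu,vkm}:
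\begin{equation}\label{denoisers}
\hat X_t^\ell=\E[X^\ell\mid X^\ell_{\le t},R^{\ell-1}_{\le t}],\qquad
\hat G_t^\ell=\E[G^\ell\mid R^\ell_{\le t},X^{\ell+1}_{\le t}],\qquad
S_{t+1}^\ell=\hat G_t^\ell-\E[G^\ell\mid R^\ell_{\le t}].
\end{equation}

\emph{Scalar channels.} Put $\rho_\ell=\E(X^\ell)^2$ and $\beta_0^\ell=1/(\kappa_2^\ell\rho_\ell)$, so that $G^\ell\sim\mathcal N(0,1/\beta_0^\ell)$ and $X^{\ell+1}=q^\ell(G^\ell,\epsilon^{\ell+1})$. We call the pair $(G^{j-1},X^j)$ \emph{node} $j$. Given precisions $\theta=(\beta^\ell,\gamma^\ell)_{\ell\in[L]}\ge\theta_0:=(\beta_0^\ell,0)_{\ell\in[L]}$, consider the observations
\begin{equation}\label{channel}
\zeta^\ell=(\beta^\ell-\beta_0^\ell)G^\ell+\mathcal N(0,\beta^\ell-\beta_0^\ell),\qquad
\xi^\ell=\gamma^\ell X^\ell+\mathcal N(0,\gamma^\ell),
\end{equation}
with independent noises. An infinite precision means an exact observation. Node $j$ observes $(\zeta^{j-1},\xi^j)$, except that node $1$ observes only $\xi^1$ and node $L+1$ observes $(\zeta^L,Y)$. Let $v^\ell(\theta)$ and $\bar v^\ell(\theta)$ be the minimum mean squared errors of $X^\ell$ and $G^\ell$ at their respective nodes. For finite $\theta$, set
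\begin{equation}\label{defect}
\psi=\gamma v,\qquad \phi=1-\beta\bar v,\qquad J=\beta\phi,\qquad D=\delta\phi-\psi.
\end{equation}
We call $D$ the \emph{defect} of the layer.

\emph{A form without cumulants.} Algorithm \ref{alg} stores the precisions and the vectors $\bs\xi^\ell,\bs\zeta^\ell$. To \emph{denoise} means to apply the posterior mean of the scalar channel entrywise, at the current precisions. For vectors $\bs p,\bs m\in\mathbb R^n$, a list $\mathcal K$ of vectors and scalars $v,c$, define
\begin{equation}\label{update}
\bs p^\circ=\bs p-\Pi_{\mathcal K}\bs p,\qquad u=\frac{\|\bs p^\circ\|^2}{n}-c^2v,\qquad
\Up(\bs p,\mathcal K,\bs m,v,c)=\Big(\frac{c^2}{u},\ \frac cu(\bs p^\circ+c\bs m)\Big).
\end{equation}
Here $\Pi_{\mathcal K}$ is the orthogonal projection on the span of $\mathcal K$, computed with a tolerance $\eta>0$: eigenvalues of the Gram matrix below $\eta n$ are discarded. If $u<\eta$, the update is set to zero. The only spectral quantity that enters the algorithm is $\kappa_2^\ell=\lim\|\bs A_\ell\|_F^2/n_{\ell+1}$.

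\begin{algorithm}[tb]
\caption{ML-RI-GAMP without free cumulants (layer indices omitted)}\label{alg}
\begin{algorithmic}[1]
\STATE in every layer, set $(\gamma,\bs\xi)=(0,\bs 0)$ and $(\beta,\bs\zeta)=(\beta_0,\bs 0)$
\FOR{$\ell=L,\ldots,1$}
\STATE form $\bs s_1$ and $\bs x_1=\bs A^T\bs s_1$; evaluate $k_1=\E[S_1G]$ and $k_2=\E S_1^2$\\ (for $\ell<L$, use $X_1^{\ell+1}=cX^{\ell+1}+\mathcal N(0,u)$, with $c,u$ from the preceding update)
\STATE add $\Up(\bs x_1,\emptyset,\bs 0,\rho,\delta k_1/\rho)$ to $(\gamma,\bs\xi)$
\ENDFOR
\FOR{$\ell=1,\ldots,L$}
\STATE denoise to get $\hat{\bs x}_1$; evaluate $v_1$, $\psi_1$ and $\alpha=\psi_1/(\delta\beta_0k_1)$
\STATE add $\Up(\bs A\hat{\bs x}_1-\alpha\bs s_1,\emptyset,\bs 0,1/\beta_0,1-\alpha k_2/k_1)$ to $(\beta,\bs\zeta)$
\ENDFOR
\FOR{$t=1,\ldots,T-1$}
\STATE in every layer, denoise to get $\hat{\bs g}_t$; evaluate $\bar v_t,\phi_t,D_t$; set $\bs s_{t+1}=\hat{\bs g}_t-\bs\zeta/\beta$
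\STATE in every layer, add $\Up\big(\bs A^T\bs s_{t+1},(\hat{\bs x}_{\le t},\bs A^T\bs s_{\le t}),\hat{\bs x}_t,v_t,D_t/(\beta v_t)\big)$ to $(\gamma,\bs\xi)$
\FOR{$\ell=1,\ldots,L$}
\STATE denoise to get $\hat{\bs x}_{t+1}$; evaluate $v_{t+1},\psi_{t+1}$
\STATE add $\Up\big(\bs A\hat{\bs x}_{t+1},(\bs s_{\le t+1},\bs A\hat{\bs x}_{\le t}),\hat{\bs g}_t,\bar v_t,1-\psi_{t+1}/(\delta\phi_t)\big)$ to $(\beta,\bs\zeta)$
\ENDFOR
\ENDFOR
\RETURN $\{\hat{\bs x}_T^\ell\}_{\ell=1}^L$
\end{algorithmic}
\end{algorithm}

\section{Limit of the state evolution of ML-RI-GAMP}
\subsection{Model assumptions}
\begin{enumerate}
\item[(A1)] $\bs A_\ell=\bs O_\ell^T\bs\Lambda_\ell\bs Q_\ell$ with independent Haar orthogonal factors, and $\delta_\ell\in(0,\infty)$. The singular values are deterministic (or conditioned upon) and uniformly bounded. Their empirical law converges to that of a variable $\Lambda_\ell$ with essential supremum $\bar\lambda_\ell>0$.
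\item[(A2)] The vectors $\bs x^1,\bs\epsilon^2,\ldots,\bs\epsilon^{L+1}$ have i.i.d.\ entries of finite variance, and are independent of each other and of the weights. Each $q^\ell$ has at most linear growth and is almost surely continuous in its first argument at $(G^\ell,\epsilon^{\ell+1})$. None of $X^1,\ldots,X^L$ is constant.
\item[(A3)] The maps $h_1^\ell$ are Lipschitz, and the initialization is effective: $\E[X_1^\ell X^\ell]\ne0$ for all $\ell$.
\item[(A4)] If $\Lambda_\ell$ takes only finitely many values, then $0$ is not one of them. If moreover $\ell=L$ and $G^L$ is a function of $Y$, then $\delta_L<1$.
\end{enumerate}
An effective initialization is also called for in \cite{xu}. Assumption (A4) is void for spectra with infinite support. Noiseless outputs and discontinuous activations such as the sign are allowed.

\subsection{Main results}
We first recall the state evolution of ML-VAMP with matched posterior mean denoisers \cite{pandit}. The nodes produce the extrinsic precisions
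\begin{equation}
\tau=1/v-\gamma,\qquad \omega=1/\bar v-\beta.
\end{equation}
The SVD-based linear step returns the precisions $\Gamma(\tau,\omega)$ and $B(\tau,\omega)$ defined by
\begin{equation}\label{linear}
\frac1{\tau+\Gamma}=\int\frac{\dd\nu_x}{\tau+\omega\lambda^2},\qquad
\frac1{\omega+B}=\int\frac{\lambda^2\dd\nu_g}{\tau+\omega\lambda^2}.
\end{equation}
The maps $\tau,\omega,\Gamma,B$ are nondecreasing (Appendix \ref{app:useful}), and we extend them to infinite arguments by monotone limits. Let $\cT(\theta)=(B_\ell(\tau^\ell,\omega^\ell),\Gamma_\ell(\tau^\ell,\omega^\ell))_{\ell\in[L]}$. The sequence $\cT^k(\theta_0)$ increases to the least fixed point $\theta_*$ of $\cT$, whose entries may be infinite. By monotonicity, the forward and backward sweeps of \cite{pandit} have the same limit. The limiting errors of ML-VAMP are therefore $v^\ell(\theta_*)$ and $\bar v^\ell(\theta_*)$.

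\begin{theorem}\label{thm:main}
Assume (A1)--(A4). There are finite vectors $\theta_1\le\theta_2\le\cdots\le\theta_*$ such that, for every $\ell\in[L]$, as $t\to\infty$,
\begin{equation}
\E(\hat X_t^\ell-X^\ell)^2=v^\ell(\theta_t)\ \downarrow\ v^\ell(\theta_*),\qquad
\E(\hat G_t^\ell-G^\ell)^2=\bar v^\ell(\theta_t)\ \downarrow\ \bar v^\ell(\theta_*).
\end{equation}
If the denoisers are Lipschitz, as assumed in \cite{xu}, then
\begin{equation}
\lim_{t\to\infty}\ \lim_{n_\ell\to\infty}\frac1{n_\ell}\|\hat{\bs x}_t^\ell-\bs x^\ell\|^2=v^\ell(\theta_*),
\end{equation}
where the inner limit is in probability.
\end{theorem}

If the denoisers are not Lipschitz, then Lipschitz approximations of them come arbitrarily close to the same errors (Appendix \ref{app:gen}).

From now on, a subscript $t$ on $v,\bar v,\tau,\omega,\psi,\phi,J,D$ means evaluation at $\theta_t$. To interpret the defect, put $I(\tau,\omega)=\int\omega\lambda^2/(\tau+\omega\lambda^2)\dd\nu_x$. For finite $\omega$, \eqref{linear} gives $I=\Gamma/(\tau+\Gamma)=\delta\omega/(\omega+B)$. Hence
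\begin{equation}\label{split}
D=[I-\psi]+[\delta\phi-I]
=\Big[\frac{\Gamma}{\tau+\Gamma}-\frac{\gamma}{\tau+\gamma}\Big]+\delta\Big[\frac{\omega}{\omega+\beta}-\frac{\omega}{\omega+B}\Big].
\end{equation}
Both brackets are nonnegative along ML-RI-GAMP. Thus $D_t$ measures what an SVD would gain at iteration $t$, although \eqref{defect} computes it without the spectrum.

\begin{theorem}\label{thm:rate}
Assume (A1)--(A4) and set $J_0=0$. In every layer and for all $t,T\ge1$,
\begin{equation}\label{rate}
0\le D_t\le\bar\lambda\sqrt{\delta(J_t-J_{t-1})(v_t-v_{t+1})},\qquad
\sum_{t=1}^TD_t\le\bar\lambda\sqrt{\delta\,v_1\min(\beta_T,\omega_T)}.
\end{equation}
Suppose in addition that $\theta_*$ is finite, that all $\tau^\ell,\omega^\ell$ are finite and $C^1$ near $\theta_*$, and that $1$ is not an eigenvalue of the Jacobian of $\cT$ at $\theta_*$. Then $\theta_t\to\theta_*$ geometrically.
\end{theorem}

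\begin{theorem}\label{thm:blind}
Assume (A1)--(A4). Suppose that the posterior means of the scalar channels are jointly continuous, and Lipschitz in the observations locally uniformly in $\theta$. Fix $T$ and a sufficiently small $\eta>0$. Then, for all $t\le T$ and $\ell\in[L]$, the estimates $\hat{\bs x}_t^\ell$ of Algorithm \ref{alg} and of \eqref{amp} differ by $o_P(\sqrt{n_\ell})$ in norm, and the precisions of Algorithm \ref{alg} converge in probability to $\theta_t$.
\end{theorem}

\subsection{Proof sketch}
Complete proofs are in the appendix. Appendix \ref{app:gen} represents each weight matrix, in the limit, by an operator $\A$ acting on random variables. Appendix \ref{app:struct} shows that the whole memory of the algorithm reduces to a vector $\theta_t\le\cT(\theta_t)$. This vector increases, so it converges. The difficulty is that it could stall below $\theta_*$. Appendix \ref{app:energy} shows that $\sigma_t=\beta_tS_{t+1}$ has orthogonal increments, as $\hat X_t$ does, and that
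\begin{equation}\label{energy}
D_t=\delta\,\E\big[(\sigma_t-\sigma_{t-1})\,\A(\hat X_{t+1}-\hat X_t)\big].
\end{equation}
If the precisions stay bounded, the right side is summable, so the limit is a fixed point of $\cT$. Appendix \ref{app:main} treats diverging precisions and proves Theorems \ref{thm:main} and \ref{thm:rate}. The same relations give the signal strength in each new matrix-vector product, and this yields Theorem \ref{thm:blind} in Appendix \ref{app:blind}.

\section{Examples}
\emph{ReLU networks.} The experiments of \cite{xu} use ReLU activations, Gaussian output noise, $h_1^\ell(y)=y$, and Marchenko--Pastur or Beta spectra. Assumptions (A1)--(A4) hold in all these cases, so the limiting errors of the two algorithms compared there are exactly equal.

\emph{Phase transitions.} Theorem \ref{thm:main} includes noiseless linear and one-bit measurements of a discrete signal. In such models, the error of RI-GAMP tends to zero for exactly the same sampling ratios as that of VAMP. The discrepancy near the transition reported in \cite{vkm} therefore does not survive when the dimension, and then the number of iterations, tend to infinity.

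\emph{Dependence on the conditioning.} For one linear layer with Gaussian prior and Gaussian noise, $\tau$ and $\omega$ are constant. Then $J_t=\omega-\omega^2\bar v_t$, and $D_t=\tau v_t+\delta\omega\bar v_t-1$ is nonincreasing. With $\varkappa=\omega\bar\lambda^2/\tau$, \eqref{rate} gives $D_{t+1}\le D_t\le\frac12\sqrt\varkappa\,(D_{t-1}-D_{t+1})$ for $t\ge2$. Hence $D_{t+1}\le D_{t-1}/(1+2/\sqrt\varkappa)$, which is the square-root dependence of the conjugate gradient method.

\section{Concluding remarks}
One product with each weight matrix and one with its transpose per iteration suffice to reach the error of ML-VAMP, and the spectrum need not be known. In particular, ML-RI-GAMP is Bayes-optimal exactly when ML-VAMP is, for instance in the high-temperature linear models of \cite{lfsw}. We make no new claim about the replica prediction itself. We also do not treat iteration counts that grow with the dimension, or models that need a spectral initialization.

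\appendix
\subsection{General recursion}\label{app:gen}
Each node carries its own random variables, starting from $X^1$ at node $1$ and $\epsilon^j$ at node $j>1$. For a random variable, $\|\cdot\|$ is the $L^2$ norm. Layer $\ell$ has an \emph{$x$-side} (node $\ell$, with measure $\nu_x$) and a \emph{$g$-side} (node $\ell+1$, with measure $\nu_g$).

Each side keeps a list of orthonormal variables called \emph{seeds}. When a seed $f$ is created, we also create variables $p(\A)f$, linear in the polynomial $p$. For even $p$ they live on the side of $f$, and for odd $p$ on the other side. If $\nu$ is the measure of the side where they live, we require the variables
\[
p(\A)f-\Big(\int p\dd\nu\Big)f
\]
to be centered and jointly Gaussian, with covariances $\operatorname{Cov}_\nu(p,p')$, and independent of everything created before. This amounts to one new standard Gaussian for each nonconstant orthonormal polynomial of the appropriate parity.

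Let $\cH_x,\cH_g$ be the spans of all the $p(\A)f$ on the two sides, and let $\cG_x,\cG_g$ be the spans of their Gaussian parts. We identify $\sum_ip_i(\A)f_i$ with the function $h(\lambda)=\sum_ip_i(\lambda)f_i$. Its values lie in the Euclidean space that has the seeds of both sides as an orthonormal basis. On a side with measure $\nu$,
\begin{equation}\label{inner}
\E[hh']=\int\langle h(\lambda),h'(\lambda)\rangle\dd\nu,
\end{equation}
and $h$ is the orthogonal sum of its \emph{seed part} $\int h\dd\nu$ and its \emph{Gaussian part}. The operator $\A$ is multiplication by $\lambda$, and it stands for both $\bs A$ and $\bs A^T$. Since $\nu_x=\delta\nu_g$ away from $0$, for $V\in\cH_x$ and $U\in\cH_g$ we have
\begin{equation}\label{adjoint}
\E[V\A U]=\delta\,\E[U\A V],\qquad \delta\|\A V\|^2=\int\lambda^2|V(\lambda)|^2\dd\nu_x\le\bar\lambda^2\|V\|^2.
\end{equation}

Suppose that we want to apply $\A$ to a square-integrable function $V$ of finitely many existing variables at a node. Its projection on the current $\cH$ is a finite sum. We normalize the remainder, if it is nonzero, and declare it a new seed. Then $V\in\cH$, and \eqref{inner} is preserved. We first do this for $G^\ell=\A X^\ell$, $\ell=1,\ldots,L$, so that $X^\ell$ is a multiple of a seed and $G^\ell\in\cG_g$. We then follow \eqref{amp}--\eqref{denoisers} in the order of execution. This defines the state evolution. At node $j$, the noise $\epsilon^j$, the space $\cG_g$ of layer $j-1$ and the space $\cG_x$ of layer $j$ are independent.

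\begin{lemma}\label{lem:real}
Fix finitely many steps of this construction and a bound on the degrees. The network can be coupled with $n_j$ i.i.d.\ copies of the variables at each node $j$ so that the following holds. Write $[V]$ for the vector of copies of $V$, and $\approx$ for equality up to $o_P(\sqrt{n_1})$ in norm. Then $\bs A[V]\approx[\A V]$ for $V\in\cH_x$, $\bs A^T[U]\approx[\A U]$ for $U\in\cH_g$, $\bs x^\ell\approx[X^\ell]$ and $\bs g^\ell\approx[G^\ell]$.
\end{lemma}
\begin{proof}
We use Haar conditioning, as in \cite{vamp,fan}. Suppose that a Haar matrix has been revealed on a subspace, and choose from the past a unit vector orthogonal to it. Its image can be generated by orthonormalizing a fresh Gaussian vector against the previous images. The same holds for the transpose.

When a seed $f$ is created on the $x$-side, we orthonormalize $[f]$ and reveal its image under $\bs Q$. Let $\bs d$ be the fresh Gaussian vector used. Define $p(\bs\Lambda)$ by replacing $\lambda^{2i}$ with $(\bs\Lambda^T\bs\Lambda)^i$ and $\lambda^{2i+1}$ with $\bs\Lambda(\bs\Lambda^T\bs\Lambda)^i$. Take in turn each nonconstant orthonormal polynomial $p$, up to a degree larger than all those needed. Orthonormalize $p(\bs\Lambda)\bs d$, and reveal its image under $\bs Q^T$ if $p$ is even and under $\bs O^T$ if $p$ is odd. Declare the fresh Gaussian vector used to be $[p(\A)f]$. Seeds on the $g$-side are treated symmetrically.

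By the law of large numbers, the vectors at either end of each Haar matrix have a normalized Gram matrix that tends to the identity. The orthogonalizations therefore change them by $o_P(\sqrt{n_1})$. It follows that $\bs Q[V]\approx\sum_ip_i(\bs\Lambda)\bs d_i$ for $V=\sum_ip_i(\A)f_i\in\cH_x$, and likewise for $\bs O$ on $\cH_g$. Polynomials that vanish on the support of $\nu$ contribute $o_P(\sqrt{n_1})$. Multiplying by $\bs\Lambda$ or $\bs\Lambda^T$ gives the first two claims.

Finally, take $\bs x^1=[X^1]$ and $\bs\epsilon^j=[\epsilon^j]$. If $\bs x^\ell\approx[X^\ell]$, then $\bs g^\ell\approx[G^\ell]$. Almost sure continuity of $q^\ell$, together with the uniform integrability given by its linear growth, yields $\bs x^{\ell+1}\approx[X^{\ell+1}]$.
\end{proof}

The relation $\approx$ is preserved by Lipschitz entrywise maps and by bounded matrices. With Lipschitz denoisers, each vector in \eqref{amp} is thus $\approx$ the vector of copies of its state evolution variable. General denoisers can be replaced by Lipschitz functions that are close to them in $L^2$, with the Onsager coefficients unchanged. If we choose the last one first, then the earlier errors can be made small relative to the later Lipschitz constants, and the final error is as small as we wish.

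\subsection{Structure of the iterates}\label{app:struct}
Put $W_t=X_t-\mu_tX$ with $\mu_t=b_{t0}$, and define
\[
Z_k=\hat X_k-\sum_{i\ge1}\Psi_{ki}X_i,\qquad \bar Z_k=S_k-\sum_{i\ge1}\Phi_{ki}R_i.
\]

\begin{lemma}\label{lem:onsager}
We have $W_t\in\cG_x$ and $R_t\in\cG_g$. The variables $Z_k$ and $\bar Z_k-\Phi_{k0}G$ have no Gaussian part. Each $X_t$ (resp.\ $R_t$) is a finite sum of terms $p(\A)Z_k$ and $p(\A)\bar Z_k$ in which $\int p\dd\nu_x=0$ (resp.\ $\int p\dd\nu_g=0$) and $Z_k,\bar Z_k$ have been computed earlier.
\end{lemma}
\begin{proof}
Consider the linear system
\begin{equation}\label{system}
\begin{aligned}
\bs W&=\lambda\bs U-\delta\bs\Phi K(\bs\Psi\bs\Phi)\bs V,&\qquad \bs V&=\bs\Psi\bs W+\bs f,\\
\bs R&=\lambda\bs V-\bs\Psi K(\bs\Phi\bs\Psi)\bs U,& \bs U&=\bs\Phi\bs R+\bar{\bs f}.
\end{aligned}
\end{equation}
The matrix $\bs\Psi$ is lower triangular and $\bs\Phi$ is strictly so. The system is therefore solved by forward substitution, with coefficients polynomial in $\lambda$. The coefficients of $\bar{\bs f}$ in $\bs W$ and of $\bs f$ in $\bs R$ are odd, hence centered. With $z$ and $w$ related by \eqref{cumulant}, define the formal series in $w$
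\[
\chi_x=\frac1{(1+\delta m(z))(1-\lambda^2z)},\qquad \chi_g=\frac1{(1+m(z))(1-\lambda^2z)}.
\]
Take $\bar{\bs f}=0$ and evaluate all series at the nilpotent matrix $w=\bs\Psi\bs\Phi$. Elimination gives $\bs U=\lambda\bs\Phi(1+m)^{-1}\bs V$ and $[1+\delta m-\lambda^2w/(1+m)]\bs V=\bs f$. Hence $\bs V=\chi_x\bs f$ and $\bs W=\bs\Phi\frac{\chi_x-1}{w}\bs f$. In the same way, $\bs f=0$ gives $\bs R=\bs\Psi\frac{\chi_g-1}{w}\bar{\bs f}$ at $w=\bs\Phi\bs\Psi$. By the definition of $m$, $\int\chi_x\dd\nu_x=\int\chi_g\dd\nu_g=1$. So all coefficients in $\bs W$ are $\nu_x$-centered, and all those in $\bs R$ are $\nu_g$-centered.

The system \eqref{system} holds for $\bs V=(X,\hat X_1,\ldots)$, $\bs U=(0,S_1,\ldots)$, $\bs W=(0,W_1,\ldots)$ and $\bs R=(G,R_1,\ldots)$, with $\bs f,\bar{\bs f}$ the regression residuals. We argue by induction in the order of execution, over all layers. Suppose that the $W$'s and $R$'s computed so far lie in the spaces $\cG$. An element of $\cG_x$ orthogonal to $W_{\le k}$ is then independent of $\hat X_k$, so the residual $f_k$ has no Gaussian part. The same holds for $\bar f_k$. The next $W$ or $R$ is thus a sum of centered polynomials applied to seeds, and it lies in $\cG$. Moreover, $Z_k-f_k\in\mathbb RX$ and $\bar Z_k=\bar f_k+\Phi_{k0}G$.

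For the last claim, delete row and column $0$ of all matrices. This operation commutes with products of lower triangular matrices. Then \eqref{system} holds with $(X_k),(Z_k),(\bar Z_k)$ in place of $\bs W,\bs f,\bar{\bs f}$.
\end{proof}

At any stage of the computation, the iterates $X_i,R_i$ of a layer that have been produced so far define its \emph{current precisions}:
\[
\frac1\gamma=\min\Big\{\Big\|\sum_ik_iW_i\Big\|^2:\sum_ik_i\mu_i=1\Big\},\qquad \frac1\beta=\|G-\tilde G\|^2.
\]
Here $\min\emptyset=\infty$, and $\tilde G$ is the projection of $G$ on $\spn(R_i)$. The precisions increase along the computation. Let $\theta_t$ be their value once all $X_t^\ell$ and $R_t^\ell$ have been produced.

\begin{lemma}\label{lem:prec}
The current precisions are finite, and the iterates at each node are statistically equivalent to the scalar channel \eqref{channel}. Moreover, $\theta_t\le\cT(\theta_t)$ and $\theta_t\le\theta_*$. In every layer and for $t\ge1$, we have $\omega_t>0$ and
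\begin{equation}\label{gap}
0\le I(\tau_t,\omega_t)-\psi_t\le D_t.
\end{equation}
The first inequality is strict if $\Lambda$ has infinite support.
\end{lemma}
\begin{proof}
Suppose that the precisions are finite at some stage. There is then $N\in\spn(W_i)$ with $\E[NW_i]=\mu_i$ for all $i$, and $\|N\|^2=\gamma$. Put $\bar N=\beta(G-\tilde G)$, so that $\E[\bar NG]=1$, $\E[\bar NR_i]=0$ and $\|\bar N\|^2=\beta$. The space $\spn(X_i)$ is generated by $\gamma X+N$ and by Gaussians orthogonal to $N$. The space $\spn(R_i)$ is generated by $\beta\tilde G$ and by Gaussians orthogonal to $G$ and $\tilde G$. These additional Gaussians are independent noise. Hence $\xi=\gamma X+N$ and $\zeta=\beta\tilde G$ are sufficient statistics, and they have the form \eqref{channel}.

Let $e$ and $\bar e$ be $X$ and $G$ minus their current posterior means. We have $\E[eX]=v$ and $\E[eX_i]=0$, so $\E[eW_i]=-\mu_iv$. Also, $e$ is independent of the elements of $\cG_x$ that are orthogonal to all $W_i$. The same reasoning applies to $\bar e$. Therefore
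\begin{equation}\label{parts}
\text{the projection of $e$ on $\cG_x$ is $-vN$, and that of $\bar e$ on $\cG_g$ is $\bar v\bar N$.}
\end{equation}
The remainders have squared norms $v-v^2\gamma=v^2\tau$ and $\bar v-\bar v^2\beta$. The latter equals $\bar v^2\omega$ when $\omega<\infty$.

Let $Z$ be a linear combination of the available $Z_k$, and let $\bar f+cG$ be one of the available $\bar Z_k$, with seed part $\bar f$. These are orthogonal to $e$ and to $\bar e$, respectively. Hence $\E[(Z+c'X)e]=c'v$ for every $c'\in\mathbb R$, and $\E[\bar f\bar e]=-c\bar v$. As $Z+c'X$ and $\bar f$ have no Gaussian part, Cauchy--Schwarz gives
\begin{equation}\label{extr}
\|Z+c'X\|^2\ge c'^2/\tau,\qquad \|\bar f\|^2\ge c^2/\omega.
\end{equation}
The second bound is trivial if $\omega=\infty$, and it means $c=0$ if $\omega=0$.

Now produce one more iterate. By Lemma \ref{lem:onsager} and $G=\A X$, a combination $V=\sum_ik_iX_i$ with $\sum_ik_i\mu_i=1$ has the form
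\[
V(\lambda)=Z(\lambda)+\bar f(\lambda)+\lambda c(\lambda)X.
\]
Here $c$ is a polynomial, $\int Z\dd\nu_x=0$, and \eqref{extr} applies for each $\lambda$. The seed part of $V$ is $X$, so $\int\lambda c\dd\nu_x=1$. By \eqref{inner}, the new precision satisfies, for some such $c$,
\begin{equation}\label{costx}
\frac1{\gamma^{\rm new}}\ge\int\Big(\frac{(\lambda c-1)^2}\tau+\frac{c^2}\omega\Big)\dd\nu_x\ge\frac1{\Gamma(\tau,\omega)}.
\end{equation}
The last step is Lemma \ref{lem:var}. A variable $G-\sum_ik_iR_i$ has the same form as $V$, except that $\int c\dd\nu_g=1$ and that $\bar f(\lambda)+(c(\lambda)-1)G$ is the combination of the $\bar Z_k$. Thus
\begin{equation}\label{costg}
\frac1{\beta^{\rm new}}\ge\int\Big(\frac{\lambda^2c^2}\tau+\frac{(c-1)^2}\omega\Big)\dd\nu_g\ge\frac1{B(\tau,\omega)}.
\end{equation}
If $\omega<\infty$, the new precision is therefore finite. The case $\omega=\infty$ occurs only when $\ell=L$ and $G^L$ is a function of $Y$ (Lemma \ref{lem:scalar}). By (A4), either the support is then infinite, or $\nu_x$ has an atom at $0$ and $\nu_g$ has none. In both cases the two integrals are positive for every admissible polynomial. This completes the induction on finiteness.

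Each new precision is at most the corresponding entry of $\cT$ at the preceding stage. By monotonicity, $\theta_t\le\theta_*$ and $\theta_t\le\cT(\theta_t)$. Assumption (A3) gives $\gamma_t>0$. Since $\Gamma(\tau,0)=0$, it follows that $\omega_t>0$. Now \eqref{gap} follows from \eqref{split}; if $\omega_t=\infty$, use $I\le\delta=\delta\phi_t$ for the second bracket.

Finally, \eqref{costx} also holds with $(\gamma_t,\tau_t,\omega_t)$. If $\gamma_t=\Gamma(\tau_t,\omega_t)$, then by Lemma \ref{lem:var} a polynomial $c$ satisfies $(\tau_t/\omega_t+\lambda^2)c(\lambda)=k\lambda$ on the support of $\nu_x$, with $k\ne0$. On an infinite set this is impossible, by comparison of degrees.
\end{proof}

\subsection{The energy identity}\label{app:energy}
For $t\ge1$, put $e_t=X-\hat X_t$, $\bar e_t=G-\hat G_t$ and $\sigma_t=\beta_tS_{t+1}=\bar N_t-\beta_t\bar e_t$. We use the conventions $e_0=X$, $v_0=\rho$, $\gamma_0=\psi_0=0$ and $\sigma_0=0$. The variables $e_0-e_1,\ldots,e_{k-1}-e_k,e_k$ are orthogonal, and $\|e_t-e_{t+1}\|^2=v_t-v_{t+1}$.

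\begin{lemma}\label{lem:energy}
In every layer, the following statements hold.

(a) For $t\ge1$, the Gaussian part of $\A e_t$ belongs to $(1-\psi_t/\delta)G-R_t+\spn(R_1,\ldots,R_{t-1})$.

(b) The Gaussian part of $\sigma_s$ is $\phi_s\bar N_s$, and its seed part has squared norm $\beta_s\phi_s(1-\phi_s)$. For $1\le s\le t$, $\E[\sigma_s\sigma_t]=J_s$.

(c) For $t\ge1$, $\E[S_1\A e_t]=0$. For $s\ge1$ and $t\ge0$,
\begin{equation}\label{key}
\delta\,\E[\sigma_s\A e_t]=\begin{cases}\delta\phi_s-\psi_t,&t\le s,\\ 0,&t>s.\end{cases}
\end{equation}
In particular, \eqref{energy} holds for all $t\ge1$.
\end{lemma}
\begin{proof}
(a) We have $\A\hat X_t=R_t+\sum_ia_{ti}S_i$. With $\bs R=(G,R_1,\ldots)$, its Gaussian part is $R_t+(\bs a\bs\Phi\bs R)_t$. By \eqref{onsager}, $\bs a\bs\Phi=\bs\Psi\bs b/\delta$, and this matrix is strictly lower triangular. The coefficient of $G$ is therefore $\delta^{-1}\sum_i\Psi_{ti}\mu_i$. By \eqref{parts}, the Gaussian part $\sum_i\Psi_{ti}W_i$ of $\hat X_t$ equals $v_tN_t$. Its inner product with $N_t$ gives $\sum_i\Psi_{ti}\mu_i=v_t\gamma_t=\psi_t$. Now use $\A e_t=G-\A\hat X_t$.

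(b) The first sentence follows from \eqref{parts}. For $s\le t$, $\sigma_s$ is orthogonal to $\bar e_t$. Hence $\E[\sigma_s\sigma_t]=\phi_s\E[\bar N_s\bar N_t]=\phi_s\beta_s$.

(c) Let $0\le s<t$. Then $\A S_{s+1}=X_{s+1}+\sum_{i=1}^sb_{s+1,i}\hat X_i$ is a function of the arguments of $\hat X_t$, so it is orthogonal to $e_t$. By \eqref{adjoint}, $\E[S_{s+1}\A e_t]=0$.

Let $t\le s$. Part (a) gives $\E[\bar N_s\A e_t]=1-\psi_t/\delta$, which also holds for $t=0$. Since $G-\A e_t$ is a function of the arguments of $\hat G_s$, we have $\E[\bar e_s\A e_t]=\bar v_s$. Hence $\delta\E[\sigma_s\A e_t]=\delta-\psi_t-\delta\beta_s\bar v_s$, which is \eqref{key}.

To obtain \eqref{energy}, write $\hat X_{t+1}-\hat X_t=e_t-e_{t+1}$ and expand. Only the term $\delta\E[\sigma_t\A e_t]=D_t$ survives.
\end{proof}

By (b), $\|\sigma_t-\sigma_{t-1}\|^2=J_t-J_{t-1}$. The first part of \eqref{rate} now follows from \eqref{gap}, \eqref{energy} and \eqref{adjoint}. The second follows from Cauchy--Schwarz and $J_T=(1/\beta_T+1/\omega_T)^{-1}$.

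\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:rate}}\label{app:main}
A subscript $\infty$ denotes a limit as $t\to\infty$. The next lemma covers, in particular, the case in which $G$ is recovered exactly and $X$ is not. In that case \eqref{rate} may give no information.

\begin{lemma}\label{lem:stall}
In every layer with $v_\infty>0$, we have $\gamma_\infty=\Gamma(\tau_\infty,\omega_\infty)$.
\end{lemma}
\begin{proof}
Since $\tau_t+\gamma_t=1/v_t$, both $\gamma_\infty$ and $\tau:=\tau_\infty$ are finite. By \eqref{gap}, it suffices to show that $\psi_\infty\ge I(\tau,\omega_\infty)$, and this holds if $\liminf D_t=0$. So assume that $\liminf D_t>0$. By \eqref{rate}, $\beta_t\to\infty$. As $\beta_t\le B(\tau,\omega_t)$, we also have $B(\tau,y)\to\infty$ as $y\to\infty$. We will prove that $\|\A e_t\|\to0$. The constants implicit in $O(\cdot)$ do not depend on $s$ or $k$.

\emph{Step 1: a test vector.} By Lemma \ref{lem:energy}(a), for each $k$ we can choose $d_k,\ldots,d_0$ successively so that $h_k=\sum_{t=0}^kd_te_t$ has two properties: the Gaussian part of $\A h_k$ is $G-\tilde G_k$, and $\sum_td_t(\delta-\psi_t)=\delta$. Let $C_s=\sum_{t\le s}d_t$, which depends on $k$, and let $H_k=1+\|h_k\|$. We have the orthogonal decomposition
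\[
h_k=C_ke_k+h_k',\qquad h'_k=\sum_{t<k}C_t(e_t-e_{t+1}),\qquad \|h_k'\|^2=\sum_{t<k}C_t^2(v_t-v_{t+1}).
\]
Summation by parts and \eqref{key} give
\begin{align}
\delta\,\E[\sigma_s\A h_k]&=D_sC_s+\sum_{t<s}C_t(\psi_{t+1}-\psi_t),\qquad 1\le s\le k,\label{tri}\\
\delta&=(\delta-\psi_k)C_k+\sum_{t<k}C_t(\psi_{t+1}-\psi_t).\label{norm}
\end{align}
The sequence $1/v_t-\gamma_t$ is nondecreasing for $t\ge0$, so $0\le\gamma_{t+1}-\gamma_t\le1/v_{t+1}-1/v_t$. It follows that $|\psi_{t+1}-\psi_t|=O(v_t-v_{t+1})$. By Cauchy--Schwarz, the sums in \eqref{tri} and \eqref{norm} are $O(\|h_k'\|)$.

\emph{Step 2: bounds on $\A h_k$.} The seed part of $\A h_k$ is $\bar f_k=\delta^{-1}\int\lambda h_k(\lambda)\dd\nu_x$. For $0<y<\infty$, Cauchy--Schwarz with the weight $\tau+y\lambda^2$ and \eqref{linear} give
\[
\|\bar f_k\|^2\le\frac{\tau\|h_k\|^2/\delta+y\|\A h_k\|^2}{y+B(\tau,y)}.
\]
Since $\|\A h_k\|^2=\|\bar f_k\|^2+1/\beta_k$, this reads
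\begin{equation}\label{angle}
B(\tau,y)\|\bar f_k\|^2\le\tau\|h_k\|^2/\delta+y/\beta_k.
\end{equation}
Letting $k\to\infty$ and then $y\to\infty$, we get $\|\A h_k\|=o(H_k)$.

We also claim that $\E[\sigma_s\A h_k]=O(H_k)$ for $1\le s\le k$. By Lemma \ref{lem:energy}(b), the Gaussian parts contribute at most $\sqrt{\beta_s/\beta_k}\le1$. The seed parts contribute nothing if $\omega_s=\infty$. Otherwise, apply \eqref{angle} with $y=\omega_s$, and use $\beta_s\le B(\tau,\omega_s)$ and $(1-\phi_s)\omega_s\le\beta_s$. The square of their contribution is at most
\[
\beta_s\phi_s(1-\phi_s)\|\bar f_k\|^2\le\tau\|h_k\|^2/\delta+1.
\]

\emph{Step 3: $\|h_k'\|=o(H_k)$.} Suppose first that $\Lambda$ has finite support. By (A4), it is bounded away from $0$. If $\delta\le1$, then $B(\tau,y)\le\tau/\min\Lambda^2$ for all $y$, which is excluded. So $\delta>1$, and $\nu_x$ is supported away from $0$. Hence $\|h_k'\|\le\|h_k\|=O(\|\A h_k\|)=o(H_k)$.

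Suppose now that the support is infinite. By Lemma \ref{lem:prec}, every $D_s$ is positive, so $\inf_sD_s>0$. Then \eqref{tri} and Step 2 give $C_s=O(H_k)$ for $1\le s\le k$. By Lemma \ref{lem:energy}(c), $\E[S_1\A h_k]=C_0\E[S_1G]$. Since $\delta\E[S_1G]=\E[X_1X]\ne0$, we get $C_0=o(H_k)$. For fixed $s$, the left side of \eqref{tri} is $o(H_k)$, so $C_s=o(H_k)$ by induction on $s$. As $\sum_t(v_t-v_{t+1})<\infty$, dominated convergence proves the claim.

\emph{Step 4: conclusion.} By \eqref{norm}, $(\delta-\psi_k)C_k=\delta+o(H_k)$, and $D_k\le\delta-\psi_k\le\delta$. Thus $\|h_k\|=O(1)+o(H_k)$. So $H_k$ is bounded and $\liminf_kC_k\ge1$. Since $C_k\A e_k=\A h_k-\A h_k'$, we obtain $\|\A e_k\|\to0$.

By \eqref{parts}, the seed part $\int e_k\dd\nu_x$ of $e_k$ has squared norm $\tau_kv_k^2$. Cauchy--Schwarz gives
\[
\tau_kv_k^2\le\big(v_k+\delta y\|\A e_k\|^2\big)\int\frac{\dd\nu_x}{1+y\lambda^2}.
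\]
Let $k\to\infty$ and then $y\to\infty$. We find $1-\psi_\infty=\tau v_\infty\le\nu_x(\{0\})=1-I(\tau,\infty)$. Hence $\psi_\infty\ge I(\tau,\omega_\infty)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemmas \ref{lem:prec} and \ref{lem:scalar}, the errors at iteration $t$ are those of the scalar channels at $\theta_t$, and they decrease to those at $\theta_\infty\le\theta_*$. Define $\theta'$ from $\theta_\infty$ by setting $\gamma^\ell=\infty$ whenever $v_\infty^\ell=0$, and $\beta^\ell=\infty$ whenever $\bar v^\ell_\infty=0$. At each node, this reveals only variables that were already determined by the observations. Hence all errors are the same at $\theta'$ and at $\theta_\infty$.

We check that $\cT(\theta')\le\theta'$, one layer at a time. Since $\bar v_t\le\|\A e_t\|^2\le\bar\lambda^2v_t/\delta$, there are three cases.
\begin{enumerate}
\item If $v_\infty=\bar v_\infty=0$, both entries of $\theta'$ are infinite.
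\item If $v_\infty>0=\bar v_\infty$, then $\beta'=\infty$, $\gamma'=\gamma_\infty$ and $\tau(\theta')=\tau_\infty<\infty$. From $\omega_\infty+\beta_\infty=\infty$ and $\beta_\infty\le B(\tau_\infty,\omega_\infty)$ we get $\omega_\infty=\infty$. Lemma \ref{lem:stall} gives $\gamma'=\Gamma(\tau_\infty,\infty)\ge\Gamma(\tau(\theta'),\omega(\theta'))$.
\item If both errors are positive, then $\beta,\gamma,\tau,\omega$ have finite limits, and these are their values at $\theta'$. By \eqref{rate}, $D_t\to0$. Both brackets in \eqref{split} are nonnegative, so both tend to $0$. As $\tau_\infty,\omega_\infty>0$, this gives $\gamma'=\Gamma(\tau_\infty,\omega_\infty)$ and $\beta'=B(\tau_\infty,\omega_\infty)$.
\end{enumerate}
By monotonicity, $\cT^k(\theta_0)\le\theta'$ for all $k$. Thus $\theta_\infty\le\theta_*\le\theta'$, and the errors at these three points coincide. The statement about $\hat{\bs x}_t^\ell$ follows from Lemma \ref{lem:real} and the law of large numbers.
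\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
We proved \eqref{rate} in Appendix \ref{app:energy}. Under the additional assumptions, all errors at $\theta_*$ are positive, so $\theta_\infty=\theta'=\theta_*$. Let $r_t=\|\theta_*-\theta_t\|_1$. For large $t$,
\[
r_{t+1}\le r_t\le C\|\cT(\theta_t)-\theta_t\|_1\le C'\sum_\ell D_t^\ell\le C''(r_{t-1}-r_{t+1}).
\]
The second inequality uses the assumption on the Jacobian, and the third uses \eqref{split}. The last uses \eqref{rate}, the local Lipschitz continuity of $J$ and $v$, and the monotonicity of $\theta_t$. Hence $r_{t+1}\le\frac{C''}{1+C''}r_{t-1}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:blind}}\label{app:blind}
We first run Algorithm \ref{alg} on the state evolution variables, with exact projections. Regress $W_{t+1}$ on $W_{\le t}$, and $R_{t+1}$ on $(G,R_{\le t})$. For $t\ge0$, this gives
\begin{equation}\label{innov}
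X_{t+1}\in\spn(X_{\le t})+cX+W^\circ,\qquad R_{t+1}\in\spn(R_{\le t})+\bar cG+\bar W^\circ.
\end{equation}
The successive residuals are independent Gaussians, and they are independent of the signal. By \eqref{channel}, the observation $cX+W^\circ$ adds $c^2/u$ to $\gamma$ and $(c/u)(cX+W^\circ)$ to $\xi$, where $u=\|W^\circ\|^2$. If $u=0$, then $c=0$ by Lemma \ref{lem:prec}, and nothing is added. The same holds for $(\beta,\zeta)$. It remains to check that the calls of \eqref{update} compute these quantities.

\emph{First iteration.} We have $X_1=\mu_1X+W_1$, with $\mu_1\rho=\E[X\A S_1]=\delta k_1$. This justifies Line 4. Next, $a_{11}=\kappa_2\Psi_{11}=\kappa_2\psi_1/\mu_1=\alpha$, so the first argument in Line 8 is $R_1$. The variable $\bar W^\circ$ is independent of $S_1$, and $\E[S_1\A e_1]=0$. Hence $\bar ck_1=\E[S_1R_1]=k_1-\alpha k_2$, as required.

\emph{Later updates of $(\gamma,\xi)$.} The list $(\hat X_{\le t},\A S_{\le t})$ has the same span as $(\hat X_{\le t},X_{\le t})$. By \eqref{amp} and \eqref{innov}, $\A S_{t+1}$ is an element of this span plus $ce_t+W^\circ$. The latter is orthogonal to the span, so it equals $p^\circ$. Hence $p^\circ+c\hat X_t=cX+W^\circ$ and $\|p^\circ\|^2-c^2v_t=\|W^\circ\|^2$. By \eqref{adjoint} and \eqref{key},
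\[
cv_t=\E[e_t\A S_{t+1}]=D_t/\beta_t.
\]

\emph{Later updates of $(\beta,\zeta)$.} The span of $(S_{\le t+1},\A\hat X_{\le t})$ contains $R_{\le t}$ and $\hat G_t$. As above, the residual of $\A\hat X_{t+1}$ is $p^\circ=\bar c\bar e_t+\bar W^\circ$. It follows that $\E[\bar e_t\A e_{t+1}]=(1-\bar c)\bar v_t$. Lemma \ref{lem:energy}(a) and \eqref{innov} give $\E[\bar N_t\A e_{t+1}]=1-\psi_{t+1}/\delta-\bar c$. Therefore
\[
0=\E[\sigma_t\A e_{t+1}]=(1-\bar c)\phi_t-\psi_{t+1}/\delta.
\]
Since $\omega_t>0$, we have $\phi_t>0$, and so $\bar c=1-\psi_{t+1}/(\delta\phi_t)$. Thus, on the state evolution variables, Algorithm \ref{alg} reproduces $\theta_t$, $\hat X_t$ and $S_t$.

\emph{Finite dimension.} Take $\eta$ smaller than every positive value of $u$, and every positive eigenvalue of a Gram matrix, that occurs in these first $T$ iterations. We use the coupling of Lemma \ref{lem:real} and argue by induction over the lines of the algorithm. The claim is that each vector is $\approx$ the vector of copies of its limit variable, and that each scalar converges in probability to its limit.

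Matrix products preserve this claim by Lemma \ref{lem:real}. Denoising preserves it by the assumed regularity, which also makes $v$ and $\bar v$ continuous in $\theta$. The expectations $k_1,k_2$ are continuous in $(c,u)$, because $h_1$ is Lipschitz. The truncated projections preserve the claim because $x\mapsto x^{-1}\mathbf 1_{\{x\ge\eta\}}$ is continuous on the spectra of the limiting Gram matrices. With probability tending to one, an update is skipped exactly when the limit of $u$ is zero. All other denominators have nonzero limits. The vectors in \eqref{amp} are $\approx$ the same vectors of copies, and the theorem follows.\qed

\subsection{Useful lemmas}\label{app:useful}
\begin{lemma}\label{lem:scalar}
The errors $v,\bar v$ are nonincreasing in $\theta$ and continuous along increasing sequences, including those with infinite limits. At finite $\theta$ they are positive, except that $\bar v^L\equiv0$ if $G^L$ is a function of $Y$. The maps $\tau,\omega$ are nondecreasing, with $\tau\ge1/\rho$ and $\omega\ge0$.
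\end{lemma}
\begin{proof}
Realize \eqref{channel} by two Brownian motions, with drifts $G$ and $X$, observed up to the times $\beta-\beta_0$ and $\gamma$. The first claim is then martingale convergence. Gaussian noise has a positive density, so conditioning on these observations at finite precision does not change the null sets of the signal. This gives positivity.

An additional independent observation of $X$ with precision $h$, used linearly, reduces the error from $v$ to $v/(1+hv)$. So $1/v-\gamma$ is nondecreasing in $\gamma$. It is also nondecreasing in the other precision of the node, since $v$ is nonincreasing. The same argument applies to $\omega$. The lower bounds hold at $\theta_0$, and hence everywhere.
\end{proof}

\begin{lemma}\label{lem:var}
For $0<\tau,\omega<\infty$, the quantity $1/\Gamma(\tau,\omega)$ is the minimum of the integral in \eqref{costx} over functions $c$ with $\int\lambda c\dd\nu_x=1$. Likewise, $1/B(\tau,\omega)$ is the minimum of the integral in \eqref{costg} over functions $c$ with $\int c\dd\nu_g=1$. In particular, $\Gamma$ and $B$ are nondecreasing. For polynomials $c$, both lower bounds extend to $\omega\in\{0,\infty\}$. For $0<\omega\le\infty$, equality in the first bound forces $(\tau/\omega+\lambda^2)c=k\lambda$ $\nu_x$-almost everywhere, with $k\ne0$.
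\end{lemma}
\begin{proof}
Under the constraints, the two integrals equal
\[
\int c^2\Big(\frac{\lambda^2}\tau+\frac1\omega\Big)\dd\nu_x-\frac1\tau
\qquad\text{and}\qquad
\int c^2\Big(\frac{\lambda^2}\tau+\frac1\omega\Big)\dd\nu_g-\frac1\omega.
\]
By Cauchy--Schwarz, their minima are $\frac1{\tau I}-\frac1\tau=\frac1\Gamma$ and $\frac1{\omega(1-I/\delta)}-\frac1\omega=\frac1B$. The bounds for $\omega\in\{0,\infty\}$ follow by monotone limits. The last statement is the equality case of Cauchy--Schwarz, applied on $\{\lambda\ne0\}$ when $\omega=\infty$.
\end{proof}
\end{document}
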